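# Neural Systems as Nonlinear Filters: A Proof by Coin Tossing

Claude

*Autonomous unpublished manuscript*

**The strength of a biological synapse depends on its recent input, and this gives even a feedforward network a memory. Maass and Sontag (2000) proved that such networks approximate exactly the time-invariant filters with fading memory, that one hidden layer suffices, and that Volterra series approximate the same filters. In this article we prove their theorem at full strength without quoting any approximation theorem or any uniqueness theorem for integral transforms. Two short lemmas do the work: tossing coins turns a filter into a polynomial in the outputs of synapses, and finite differences of a gate turn the polynomial into a network. The same argument covers any number of inputs and any prescribed synaptic depression, with no case distinctions.**

## 1 Introduction

A dynamic synapse multiplies its input $x(t)$ by a weight that depends on earlier values of $x$. In the model of Varela et al. (1997), as adapted to pools of neurons by Maass and Sontag (2000), the transmitted signal is a constant multiple of

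$$\mathcal H_{\rho,\gamma}x(t)=x(t)\cdot\mathcal Dx(t)\cdot\bigl(1+\rho\,\mathcal L_\gamma x(t)\bigr), \tag{1.1}$$

where $\rho,\gamma>0$, the factor $\mathcal Dx(t)\in(0,1]$ describes depression, and

$$\mathcal L_\gamma x(t)=\int_0^\infty x(t-\tau)\,e^{-\tau/\gamma}\,d\tau \tag{1.2}$$

describes facilitation. The main theorem of Maass and Sontag identifies the filters that feedforward networks of such synapses can approximate.

Their proof rests on four outside results. Uniqueness for the Fourier transform, together with analytic continuation, shows that synapses separate inputs. The Stone-Weierstrass theorem then supplies a polynomial. The theorem of Leshno, Lin, Pinkus, and Schocken (1993) converts the polynomial into a network. The link with Volterra series is taken from Boyd and Chua (1985). The later work known to us has the same foundations. Álvarez-López, Ortega, and Rossmannek (2026) start from the theorem of Boyd and Chua, and general results on networks with function-valued inputs (Cuchiero, Schmocker, & Teichmann, 2023; Ismailov, 2024; Krylov & Penkin, 2026) go through Stone-Weierstrass theorems.

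We keep the route from separation through polynomials to gates, but replace all four results by two lemmas with short, direct proofs. For the first, regard the rescaled outputs of finitely many synapses as the biases of coins. Toss the coins, choose an input that best fits the observed frequencies, and evaluate the target filter there. The expected result is close to the true output, and it is a polynomial in the biases. This one lemma gives the separation of inputs, the Volterra approximation, and the polynomial for the network. After that the gates only have to multiply, which is the second lemma. Besides calculus, we use only compactness of the set of input histories, dominated convergence, and the variance of a coin toss.

The devices involved have well-known sources. Coin tossing is the idea of Bernstein (1912). We combine it with an inequality of the type used by Korovkin (1953) and a minimum distance estimate (Wolfowitz, 1957). The resulting lemma 2 is the Stone-Weierstrass theorem for countably many generators, and we claim no novelty for its statement. The reduction of Laplace uniqueness to polynomial approximation goes back to Lerch (1903), and equally spaced decay rates also appear in Álvarez-López et al. (2026). Lemma 3 combines the smoothing idea of Leshno et al. (1993; see also Pinkus, 1999) with multiplication by finite differences, as in Lin, Tegmark, and Rolnick (2017).

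Section 2 gives the definitions and the routine half of the theorem. Section 3 contains the proof and applies it to some variations of the model. Section 4 compares it with the earlier argument.

## 2 Basic Concepts

Fix $n\ge1$ and constants $0<B_0<B_1$ and $B_2>0$. Let $U$ be the class of $B_2$-Lipschitz functions from $\mathbb R$ into $[B_0,B_1]$. A *filter* $\mathcal F$ assigns to each $u=\langle u_1,\dots,u_n\rangle\in U^n$ a function $\mathcal Fu\colon\mathbb R\to\mathbb R$. As in Maass and Sontag (2000), approximation of filters and convergence of series are uniform in $u\in U^n$ and $t\in\mathbb R$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^n$.

**Definition 1.** A filter $\mathcal F$ is *time invariant* if it commutes with all time shifts. It has *fading memory* if for each input $v$ and each $\varepsilon>0$ there are $\delta,T>0$ such that $|\mathcal Fu(0)-\mathcal Fv(0)|<\varepsilon$ for all inputs $u$ with $\|u-v\|<\delta$ on $[-T,0]$. We call a filter with both properties *admissible*.

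**Definition 2.** Fix a continuous function $\sigma\colon\mathbb R\to\mathbb R$ that is not a polynomial. A *dynamic network* is a finite feedforward network of gates

$$y(t)=\sigma\Bigl(w_0+\sum_{j=1}^r w_j\,\mathcal H_{\rho_j,\gamma_j}x_j(t)\Bigr),\qquad w_j\in\mathbb R,\quad \rho_j,\gamma_j>0,$$

where each $x_j$ is a network input or the output of an earlier gate. As in the original construction, the $x_j$ need not be distinct. The output of the network is a combination $\alpha_0+\sum_j\alpha_jy_j(t)$ of gate outputs with constant coefficients.

The class DN\* consists of these networks when $\mathcal D$ is an arbitrary given admissible filter with values in $(0,1]$. Its domain is understood to include the signals to which it is applied. The class DN is the special case $\mathcal D\equiv1$.

**Remark 1.** A *Volterra term* is a constant or a filter of the form

$$\int_{[0,\infty)^r}u_{i_1}(t-\tau_1)\cdots u_{i_r}(t-\tau_r)\,\kappa(\tau_1,\dots,\tau_r)\,d\tau_1\cdots d\tau_r,\qquad\kappa\in L^1.$$

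A *Volterra series* is a finite or convergent infinite sum of such terms. A product of filters $\mathcal L_{\gamma_j}u_{i_j}$ is a Volterra term with kernel $\prod_je^{-\tau_j/\gamma_j}$. Hence every polynomial in these filters is a finite Volterra series.

**Remark 2.** Let $X$ be the set of *histories*, that is, of restrictions of members of $U^n$ to $(-\infty,0]$, with the metric

$$d(u,v)=\sup_{s\le0}e^{s}\,\|u(s)-v(s)\|.$$

Convergence in $X$ is uniform convergence on each interval $[-T,0]$. The space $X$ is compact by the Arzelà-Ascoli argument: every sequence has a subsequence that converges at all rational times, and the Lipschitz bound makes this convergence uniform on each $[-T,0]$.

Write $u^t(s)=u(t+s)$, $s\le0$, for the history of $u$ at time $t$. Definition 1 says that $\mathcal F$ is admissible exactly when

$$\mathcal Fu(t)=f(u^t)\quad\text{for some } f\in C(X). \tag{2.1}$$

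Thus, to approximate $\mathcal F$ by admissible filters, it suffices to approximate $f$ uniformly on $X$ by their outputs at time 0.

**Lemma 1.** *Volterra series, dynamic networks, and uniform limits of either are admissible.*

**Proof.** By equation 2.1, admissibility is preserved by uniform limits, sums, products, and composition with $\sigma$. Constants and the filters $u\mapsto u_i$ are admissible, and so are Volterra terms, by dominated convergence.

For induction over the gates, it remains to show that $\mathcal G\circ\mathcal F$ is admissible if $\mathcal F$ is admissible and $\mathcal G$ is $\mathcal L_\gamma$ or $\mathcal D$. Time invariance is clear. For $s,t\le0$ we have $d(u^t,v^s)\le e^{|t|}d(u,v)+B_2|t-s|$, so $f(u^t)$ is uniformly continuous on each $X\times[-T,0]$. Hence, as $v\to u$ in $X$, the uniformly bounded signals $\mathcal Fv$ converge to $\mathcal Fu$ uniformly on each $[-T,0]$. Then $\mathcal G\mathcal Fv(0)\to\mathcal G\mathcal Fu(0)$, by dominated convergence for $\mathcal L_\gamma$ and by fading memory for $\mathcal D$. ∎

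## 3 Approximation of Filters on Temporal Patterns

**3.1 A Short Proof of the Characterization.** The following is theorem 1 of Maass and Sontag (2000).

**Theorem 1.** *For every filter $\mathcal F\colon U^n\to\mathbb R^{\mathbb R}$, these four conditions are equivalent:*

- *(a) $\mathcal F$ is a uniform limit of networks in DN.*
- *(b) $\mathcal F$ is a uniform limit of networks in DN that have a single layer of gates.*
- *(c) $\mathcal F$ is a time-invariant filter with fading memory.*
- *(d) $\mathcal F$ is a uniform limit of finite or infinite Volterra series.*

*The same holds with DN\* in place of DN.*

Little freedom in the parameters is needed. For DN\*, Maass and Sontag allow either $\rho$ or the range of $\gamma$ to be prescribed. One can prescribe both.

**Corollary 1.** *Let $\rho>0$ and $0<a<b$. Theorem 1 remains true, for DN and for DN\*, if every synapse must use this $\rho$ and a time constant $\gamma\in[a,b]$.*

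We say that functions $h_1,h_2,\dots$ *determine* a function $f$ if $f(u)=f(v)$ whenever $h_k(u)=h_k(v)$ for all $k$.

**Lemma 2.** *Let $K$ be a nonempty compact metric space. If $h_1,h_2,\ldots\in C(K)$ determine $f\in C(K)$, then $f$ is a uniform limit of polynomials in the $h_k$.*

**Proof.** After affine rescaling we may assume $0\le h_k\le1$. Let $\varepsilon>0$. The sets of pairs $(u,v)$ with

$$|f(u)-f(v)|<\varepsilon+m\sum_{k=1}^m|h_k(u)-h_k(v)| \tag{3.1}$$

are open, increase with $m$, and by hypothesis cover $K\times K$. So for some $m$, inequality 3.1 holds for all pairs. Put $h=(h_1,\dots,h_m)$ and $|z|_1=\sum_k|z_k|$.

For each $z\in\{0,\frac1N,\dots,1\}^m$, choose $v_z\in K$ minimizing $|z-h(v_z)|_1$. Given $u\in K$, take $m$ coins with heads probabilities $h_1(u),\dots,h_m(u)$, and toss each $N$ times, all independently. Let $Z$ be the vector of relative frequencies of heads. Then

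$$P(u):=\mathbb E\,f(v_Z)=\sum_z f(v_z)\prod_{k=1}^m\binom N{Nz_k}h_k(u)^{Nz_k}\bigl(1-h_k(u)\bigr)^{N-Nz_k}$$

is a polynomial in $h(u)$. Since $u$ was a candidate for $v_Z$,

$$|h(u)-h(v_Z)|_1\le|h(u)-Z|_1+|Z-h(v_Z)|_1\le2\,|Z-h(u)|_1.$$

Each $Z_k$ has mean $h_k(u)$ and variance at most $1/(4N)$, so the right-hand side has expectation at most $m/\sqrt N$. By inequality 3.1,

$$|f(u)-P(u)|\le\varepsilon+m^2/\sqrt N\qquad\text{for all }u\in K,$$

which is less than $2\varepsilon$ for large $N$. ∎

**Lemma 3.** *On every bounded subset of $\mathbb R^r$, $r\ge1$, the product $x_1\cdots x_r$ is a uniform limit of linear combinations of functions $\sigma(w_0+w\cdot x)$.*

**Proof.** For $\eta>0$, consider the $r$-fold moving average

$$\psi(y)=\int_{[0,1]^r}\sigma\bigl(y+\eta(\theta_1+\dots+\theta_r)\bigr)\,d\theta. \tag{3.2}$$

Each averaging adds one continuous derivative, so $\psi\in C^r$. Also $\psi\to\sigma$ pointwise as $\eta\to0$. If $\psi$ were a polynomial of degree less than $r$ for every $\eta$, then by Lagrange's interpolation formula so would be $\sigma$. We can therefore fix $\eta$ and $c$ with $\psi^{(r)}(c)\ne0$.

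For $s>0$, the fundamental theorem of calculus, applied once in each $\theta_j$, gives

$$\frac1{s^r}\sum_{e\in\{0,1\}^r}(-1)^{r-|e|_1}\,\psi(c+s\,e\cdot x)=x_1\cdots x_r\int_{[0,1]^r}\psi^{(r)}(c+s\,\theta\cdot x)\,d\theta.$$

As $s\to0$, the right-hand side tends to $\psi^{(r)}(c)\,x_1\cdots x_r$, uniformly on bounded sets. For fixed $s$, replace $\psi$ on the left by Riemann sums for the integral 3.2. These converge uniformly on bounded sets because $\sigma$ is continuous, and they give linear combinations of the required form. ∎

**Proof of Theorem 1.** We treat DN\*, of which DN is a special case. The implication $(b)\Rightarrow(a)$ is trivial, and lemma 1 gives $(a)\Rightarrow(c)$ and $(d)\Rightarrow(c)$. Assume $(c)$, and take $f\in C(X)$ as in equation 2.1. Fix any $\rho>0$. For $1\le i\le n$ and $k=1,2,\dots$, define continuous functions on $X$ by

$$\ell_{ik}(u)=\mathcal L_{1/k}u_i(0),\qquad h_{ik}(u)=\mathcal H_{\rho,1/k}u_i(0)=g_i(u)\bigl(1+\rho\,\ell_{ik}(u)\bigr),$$

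where $g_i(u)=u_i(0)\,\mathcal Du_i(0)>0$.

The $\ell_{ik}$ determine $u$, because for every bounded continuous $q$ on $[0,\infty)$,

$$\int_0^\infty q(\tau)e^{-k\tau}\,d\tau=0\ \text{ for }k=1,2,\dots\quad\Longrightarrow\quad q=0. \tag{3.3}$$

Indeed, $\varphi(x)=x\,q(-\log x)$, with $\varphi(0)=0$, is continuous on $[0,1]$, and the substitution $x=e^{-\tau}$ shows that $\int_0^1x^j\varphi(x)\,dx=0$ for all integers $j\ge0$. By lemma 2 with $K=[0,1]$ and $h_k(x)=x$, the function $\varphi$ is a uniform limit of polynomials. Hence $\int_0^1\varphi^2=0$.

The $h_{ik}$ also determine $u$. Since $0\le\ell_{ik}\le B_1/k$, we have

$$g_i=\lim_{k\to\infty}h_{ik}\qquad\text{and}\qquad\ell_{ik}=\frac1\rho\Bigl(\frac{h_{ik}}{g_i}-1\Bigr). \tag{3.4}$$

So lemma 2 applies to $f$ with either family. With the $\ell_{ik}$ it gives $(d)$, by remark 1. With the $h_{ik}$ it approximates $f$ by a constant plus a linear combination of products of synapse outputs. These outputs are bounded, so lemma 3 approximates each product by a weighted sum of gates. All these gates lie in one layer, which gives $(b)$. ∎

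**Proof of Corollary 1.** Choose distinct $\gamma_1,\gamma_2,\ldots\in[a,b]$. The function

$$s\mapsto g_i(u)\Bigl(1+\rho\int_0^\infty u_i(-\tau)e^{-s\tau}\,d\tau\Bigr)$$

is holomorphic for $\operatorname{Re}s>0$. By the identity theorem, its values at the points $1/\gamma_k$ determine its values $h_{ik}(u)$ at the positive integers. Thus the outputs $\mathcal H_{\rho,\gamma_k}u_i(0)$ determine $u$, and they can replace the $h_{ik}$ in the last step above. ∎

**3.2 Other Models for Synaptic Dynamics.** The proof of $(c)\Rightarrow(b)$ needs only countably many synapses whose outputs are continuous on $X$ and determine the history. This is quickly checked for the three models of Tsodyks, Pawelzik, and Markram (1998) treated in theorems 2 and 3 of Maass and Sontag (2000). For an input $x\in U$ and fixed $\rho>0$, put

$$E(\tau)=x(0)\exp\Bigl(-\rho\int_{-\tau}^0x\Bigr).$$

This function determines the history of $x$, since $E'(\tau)/E(\tau)=-\rho\,x(-\tau)$. In each model the output of a synapse at time 0 is a constant multiple of $\int_0^\infty q(\tau)e^{-\tau/\gamma}d\tau$, with $q$ bounded and continuous and $\gamma$ a free time constant. These outputs are continuous on $X$ by dominated convergence, and they determine $q$ by implication 3.3.

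1. For a depressing synapse, $q=\rho E$.
2. For a facilitating synapse, $q=-E'$. This determines $E$ because $E(\tau)\to0$ as $\tau\to\infty$.
3. For a synapse with both effects, $q(\tau)=x(0)\hat w(0)\exp(-\int_{-\tau}^0\hat wx)$, where $\hat w$ is the weight of a facilitating synapse with its own time constant. Then $q(0)$ is the output of that synapse, and we are back in the second case.

So $(c)\Rightarrow(b)$ holds in all three models.

**3.3 Inputs That May Vanish.** Let $B_0=0$, $n=1$, and $\mathcal D\equiv1$. Section 2 remains valid. By equation 3.4, the outputs $h_{1k}(u)$ determine $u(0)$, and they determine the whole history when $u(0)>0$. When $u(0)=0$, every synapse outputs 0. By lemmas 1 through 3, single-layer networks therefore approximate exactly those admissible filters for which $f$ is constant on $\{u\in X:u(0)=0\}$. This is theorem 4 of Maass and Sontag (2000). No quotient space is needed, since lemma 2 does not require the $h_k$ to separate points.

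## 4 Conclusion

We have derived the characterization of dynamic networks from two elementary computations, the variance of a binomial frequency and a mixed finite difference. They replace the Stone-Weierstrass theorem, the theorem of Boyd and Chua, the theorem of Leshno et al., and uniqueness for the Fourier transform.

The savings have three sources. First, lemma 2 is proved once and used three times. Its minimum distance estimate lets Bernstein's argument run directly on the space of histories, with no lattice of functions, extension theorem, or partition of unity. Second, the gates are asked only for products, and the smoothing of $\sigma$ may depend on the product. This removes the density theorem for ridge functions and the Baire category argument behind the theorem of Leshno et al. Third, equation 3.4 recovers the depression factor from the synapse outputs themselves, so DN and DN\* are handled together. Analytic continuation is needed only for the restricted time constants of corollary 1.

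Some step like lemma 2 must occur in any proof, either explicitly or by citation. For filters $\mathcal Fu(t)=\varphi(u(t))$ with continuous $\varphi$ and constant inputs, the implication $(c)\Rightarrow(d)$ is the Weierstrass approximation theorem in $n$ variables.
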